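# Finite Sample Guarantees of Fusers: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several function estimators are fitted to an independent and identically distributed sample, and a fuser is then fitted to their outputs. The main theorem of Rao (2000) asserts that the fuser inherits the guarantee of the best estimator if its class has the isolation property and a small cover size. We show that this theorem is false as stated, so it cannot be proved at full strength. In our example all the hypotheses hold, yet the fuser has excess error at least 1/4 on every sample of every size. One change repairs the theorem: fit the estimators on half of the sample and the fuser on the other half. The conditions on the classes, the total sample size and the confidence bound stay the same. The proof is short and uses no uniform convergence theorem. We also prove the original assertion, without splitting, for all affine fusers with the prescribed range, and for networks with small weights and few inputs.

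*Index terms*— Function estimation, information fusion, isolation property, PAC learning, covering numbers

## 1 Introduction

A user who holds several estimators of one function can either select one or combine them. Combining is attractive if it costs nothing in the finite sample guarantee. Rao [12, Theorem 2.1] proposed general conditions under which this is so. We reexamine that theorem and give a simpler argument for its valid forms.

An unknown function $f:\mathbb R^d\to[0,1]$ is observed at independent points $X_1,\dots,X_l$ with unknown common distribution $P_X$. The expected and empirical errors of a function $g$ are
$$I(g)=\int (g-f)^2\,dP_X,\qquad \hat I(g)=\frac1l\sum_{j=1}^l\bigl(g(X_j)-f(X_j)\bigr)^2 .$$
For $i=1,\dots,N$, the estimator $\hat f_i$ minimizes $\hat I$ over a class $\mathcal F_i$ of $[0,1]$-valued functions. Write $\hat f=(\hat f_1,\dots,\hat f_N)$. The fuser $\hat f_F$ minimizes $\hat I(\phi\circ\hat f)$ over a class $\mathcal F_F$ of functions $\phi:[0,1]^N\to[0,1]$. It is compared with a minimizer $f^*$ of $I$ over $\bigcup_i\mathcal F_i$. As in [12], we assume that the minimizers exist and that the quantities involved are measurable.

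The difficulty is that the sample is used twice. An estimator can record the sample in very small variations of its output. Cover sizes do not detect these variations, but a fuser can amplify them. This gives our counterexample. We then prove the asserted bound in three settings, all from one elementary lemma. The argument in [12] invokes a uniform deviation inequality of Pollard. Ours needs only Jensen's inequality, Markov's inequality and $\cosh u\le e^{u^2/2}$.

The closest precedent for the counterexample is due to Fathollah Pour and Ashtiani [3], who show that composing two classes with small covers can produce a class with very large covers. Our example also forces every empirical minimizer to fail, while meeting Rao's condition at all scales. Training a combiner on held-out data is the established practice of stacking [15, 1], with oracle inequalities in [9, 4]. Rao [13] analyzes isolation for fixed sensors, which is essentially the situation in the second step of our proof of Theorem 2.2. Chen, Klusowski and Tan [2] treat stacking of nested regressions without splitting, and Lecué [10] treats convex combinations of a fixed dictionary.

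Our probabilistic tools are classical. The lemma combines symmetrization inside a convex function [14, Section 2.3] with the exponential moment bound behind the finite class lemma [11]. Product covers for Lipschitz compositions appear in [5]. Section 4 uses the familiar facts that a linear functional has the same supremum over a class and its convex hull (see [8]), and that square error is a quadratic form in the combining weights (see [7]).

Section 2 contains the counterexample and the corrected theorem. Sections 3 and 4 treat network and linear fusers without splitting. The lemma is proved in the Appendix.

## 2 Fuser Versus Best Estimator

**Definition 2.1** The class $\mathcal F_F$ has the *isolation property* if it contains the projections $\pi_i(y)=y_i$, $i=1,\dots,N$.

Let $d_\infty$ be the supremum distance, and let $d_Q(g,g')=\int|g-g'|\,dQ$ for a distribution $Q$. An $r$-cover of a class is a subset such that every member of the class is at distance at most $r$ from some member of the subset.

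**Definition 2.2** The *cover size* $C(r,\mathcal G)$ is either (i) the least size of an $r$-cover of $\mathcal G$ under $d_\infty$, or (ii) a bound on the least size of an $r$-cover under $d_Q$ that is valid for all $Q$. We say that $\mathcal G$ *has $r$-covers of size $M$* if, for each finitely supported $Q$, it has an $r$-cover under $d_Q$ with at most $M$ members.

Cases (i) and (ii) are those of [12], and we take the cover sizes to be finite. Since $d_Q\le d_\infty$, in both cases $\mathcal G$ has $r$-covers of size $C(r,\mathcal G)$. We can therefore treat them together.

The cover condition of [12] is
$$C(r,\mathcal F_F)\le S(r):=\sum_{i=1}^N C(r,\mathcal F_i)\qquad\text{for all }r>0. \tag{2.1}$$
The guarantee assigned there to the empirical best estimator is
$$\Delta=\delta_1+\dots+\delta_N=4S(\epsilon/64)\,e^{-l\epsilon^2/512}.$$
Theorem 2.1 of [12] asserts that isolation and (2.1) imply, for all $\epsilon>0$,
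$$P\bigl[I(\hat f_F\circ\hat f)-I(f^*)>\epsilon\bigr]<\Delta. \tag{2.2}$$

**Theorem 2.1 (Counterexample)** *For each $N\ge2$ there are $f$, $P_X$ and countable classes with finite cover sizes, satisfying isolation and (2.1) in both cases, such that*
$$I(\hat f_F\circ\hat f)-I(f^*)\ge 1/4$$
*for every $l$, every sample and every choice of empirical minimizers.*

**Proof:** Let $f=0$ and let $P_X$ be uniform on $[0,1]$. List as $A_1,A_2,\dots$ the finite unions of open intervals with rational endpoints and total length at most $1/2$. Define $g_k\ge0$ by
$$g_k^2=\frac14+\frac{4/5-\mathbf 1_{A_k}}{4k}\in\Bigl[\frac15,\frac9{20}\Bigr].$$
With numbers standing for constant functions, put
$$\mathcal F_1=\{\tfrac12,g_1,g_2,\dots\},\qquad \mathcal F_2=\dots=\mathcal F_N=\{\tfrac12,1\},\qquad \mathcal F_F=\{\pi_1,\dots,\pi_N,\theta\},$$
where $\theta(y)=\mathbf 1\{y_1>1/2\}$.

Isolation is clear. All cover sizes are finite because $g_k\to1/2$ uniformly. For $r<1/2$, under any of the metrics, $\mathcal F_F$ needs at most $N+1$ centers, while $S(r)\ge 2N-1\ge N+1$. For $r\ge1/2$ it needs at most $N\le S(r)$ centers, since $|\theta-\pi_1|\le1/2$. Thus (2.1) holds. Also $I(g_k)>1/4$ for all $k$, so $I(f^*)=1/4$.

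Fix a sample, and let $p_k$ be the fraction of it that lies in $A_k$. Then
$$\hat I(g_k)=\frac14-\frac{p_k-4/5}{4k}. \tag{2.3}$$
These numbers tend to $1/4$. At least one is below $1/4$, because some $A_k$ contains the whole sample. Hence the minimum over $\mathcal F_1$ is attained, and every minimizer is a $g_k$ with $p_k>4/5$.

For this $k$ we have $\theta\circ\hat f=1-\mathbf 1_{A_k}$, with empirical error $1-p_k<1/5$. Every projection has empirical error at least $1/5$. So $\hat f_F=\theta$, and its expected error is $1-P_X(A_k)\ge1/2$. $\square$

For $\epsilon<1/4$, the probability in (2.2) is thus 1 for every $l$, whereas $\Delta\to0$. The constants play no role: the assertion fails for any choice of bounds $\delta_i$ that tend to zero.

The proof in [12] breaks where it covers the class of fused losses while holding $\hat f$ at its value on the sample. The deviation inequality used there requires a class fixed in advance, so all possible $\hat f$ must be counted. In our example that class contains every $1-\mathbf 1_{A_k}$, and these functions shatter every finite set. There is also a smaller gap. Isolation bounds the least expected error of a fuser by $\min_i I(\hat f_i)$, and this can exceed $I(f^*)$.

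To repair the theorem we use the following inequality, proved in the Appendix. Let $\mathcal G$ be a fixed class with $r$-covers of size $M$, and let $g_0$ be a fixed function, all with values in $[0,1]$. If $\hat g\in\mathcal G$ is chosen to have empirical error at most that of $g_0$ on $m$ independent points from $P_X$, then
$$P\bigl[I(\hat g)-I(g_0)>t\bigr]\le M e^{-m(t-4r)^2/8}\qquad(t>4r). \tag{2.4}$$

**Theorem 2.2 (Corrected theorem)** *Let $l\ge2$. Fit the estimators on the first $\lceil l/2\rceil$ points and the fuser on the remaining points. If $\mathcal F_F$ has the isolation property and satisfies (2.1), then (2.2) holds in both cases (i) and (ii). In fact,*
$$P\bigl[I(\hat f_F\circ\hat f)-I(f^*)>\epsilon\bigr]\le 2S(\epsilon/64)\,e^{-l\epsilon^2/128}<\Delta .$$

**Proof:** Fix $i$ with $f^*\in\mathcal F_i$, and write
$$I(\hat f_F\circ\hat f)-I(f^*)=\bigl[I(\hat f_i)-I(f^*)\bigr]+\bigl[I(\hat f_F\circ\hat f)-I(\hat f_i)\bigr].$$
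We apply (2.4) to each bracket with $t=\epsilon/2$ and $r=\epsilon/64$. Each part of the sample has $m\ge l/3$ points, so $m(t-4r)^2/8\ge l\epsilon^2/128$.

For the first bracket, take $\mathcal G=\mathcal F_i$ and $g_0=f^*$, with $M=C(r,\mathcal F_i)\le S(r)$.

For the second, condition on the first part of the sample. This fixes $\mathcal G=\{\phi\circ\hat f:\phi\in\mathcal F_F\}$ and $g_0=\hat f_i$, which belongs to $\mathcal G$ by isolation. A cover of $\mathcal F_F$ for the image of $Q$ under $\hat f$ gives a cover of $\mathcal G$ for $Q$. So we may take $M=C(r,\mathcal F_F)\le S(r)$.

Adding the two probabilities gives the result. $\square$

Here $\Delta$ is still the guarantee for estimators fitted on all $l$ points, so no additional examples are needed. The estimators must, however, be fitted without seeing the second half. The next two sections apply when that cannot be arranged.

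## 3 Feedforward Network Fusers

From now on both stages use the whole sample, as in [12]. If $f^*\in\mathcal F_i$, isolation gives
$$\hat I(\hat f_F\circ\hat f)\le\hat I(\hat f_i)\le\hat I(f^*). \tag{3.1}$$

Say that $\phi$ has *sensitivity at most $L$* if $|\phi(y)-\phi(y')|\le\sum_i L_i|y_i-y_i'|$ for some constants $L_i\ge0$ with sum at most $L$. The constants may depend on $\phi$. A network $\sum_j a_j\sigma(b_j^Ty+t_j)$ with 1-Lipschitz $\sigma$ has sensitivity at most $\sum_j|a_j|\,\|b_j\|_1$.

**Proposition 3.1** *Suppose that $\mathcal F_F$ has the isolation property and that its members have sensitivity at most $L$. If $0<4(L+1)r<\epsilon$, the probability in (2.2) is at most*
$$C(r,\mathcal F_F)\prod_{i=1}^N C(r,\mathcal F_i)\;e^{-l(\epsilon-4(L+1)r)^2/8}.$$
*In particular, (2.1) implies (2.2) whenever $L+2\sqrt{N+1}\le15$.*

**Proof:** Given $Q$, choose an $r$-cover of each $\mathcal F_i$. For each tuple $c$ of centers, choose an $r$-cover of $\mathcal F_F$ for the image of $Q$ under $c$. Any composition $\phi\circ g$ with $g\in\prod_i\mathcal F_i$ is within $Lr$ of some $\phi\circ c$. This in turn is within $r$ of $\phi'\circ c$ for a chosen center $\phi'$. So the class of all compositions has $(L+1)r$-covers whose size is the stated product. The bound follows from (3.1) and (2.4).

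For the last claim take $r=\epsilon/64$, and call the probability $p$. Then
$$p\le S(r)^{N+1}e^{-l\epsilon^2(15-L)^2/2048}\le(\Delta/4)^{N+1}.$$
Since $p\le1$, we obtain $p\le p^{1/(N+1)}\le\Delta/4$. $\square$

Continuity of the fusers would not be enough. In Theorem 2.1, fix $\epsilon<1/4$ and an $l$ with $\Delta<1$. The open sets $A_k^l$ cover the compact set $[0,1]^l$, so those with $k\le K$ cover it for some $K$. By (2.3), the minimum empirical error is then at most $1/4-1/(20K)$, and every minimizer has $k\le K$.

The finitely many values of $g_1,\dots,g_K$ all differ from $1/2$. Hence, for large $B$, the piecewise linear unit
$$\theta_B(y)=\min\bigl\{1,\max\{0,\tfrac12+B(y_1-\tfrac12)\}\bigr\}$$
agrees with $\theta$ on them. We still have $|\theta_B-\pi_1|\le1/2$, and $\Delta$ does not depend on $B$. So (2.2) also fails with $\theta_B$ in place of $\theta$.

## 4 Linear Combination Fusers

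For linear combinations, the original assertion holds for every $N$, even without the cover condition.

**Proposition 4.1** *If $\mathcal F_F$ consists of affine maps from $[0,1]^N$ to $[0,1]$ and has the isolation property, then (2.2) holds.*

**Proof:** Let $\phi(y)=w_0+\sum_i w_iy_i$ have minimum $a\ge0$ and maximum $b\le1$ on the cube. Then $\sum_{i\ge1}|w_i|=b-a$, so
$$\phi(y)=a\cdot1+(1-b)\cdot0+\sum_{i\ge1:\,w_i>0}w_iy_i+\sum_{i\ge1:\,w_i<0}|w_i|(1-y_i)$$
is a convex combination. Thus $\hat f_F\circ\hat f$ is a convex combination $\sum_k\alpha_ku_k$ of members of the fixed class
$$\mathcal U=\{0,1\}\cup\bigl\{g,\,1-g:\ g\in\textstyle\bigcup_i\mathcal F_i\bigr\}.$$
This class has $r$-covers of size $2+2S(r)\le4S(r)$. Since
$$\Bigl(\sum_k\alpha_ku_k-f\Bigr)^2=\sum_{k,k'}\alpha_k\alpha_{k'}(u_k-f)(u_{k'}-f),$$
the function $\hat h=(\hat f_F\circ\hat f-f)^2-(f^*-f)^2$ lies in the convex hull of
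$$\mathcal H=\{(u-f)(v-f)-(f^*-f)^2:\ u,v\in\mathcal U\}.$$

At a point $x$, put $s=\max\{f(x),1-f(x)\}$. Both products in the last display lie in $[-s(1-s),s^2]$, an interval of length $s\le1$. So the members of $\mathcal H$ take values in $[-1,1]$. Replacing $u,v$ by $u',v'$ changes a member by at most $|u-u'|+|v-v'|$. So $\mathcal H$ has $2r$-covers of size $(4S(r))^2$.

By (3.1), Lemma A.1 applies. With $r=\epsilon/64$, the probability $p$ in (2.2) satisfies
$$p\le(4S(r))^2e^{-l(15\epsilon/16)^2/8}<\Delta^2 .$$
Hence $p\le\sqrt p<\Delta$. $\square$

The range $[0,1]$ is a hypothesis of Rao's theorem, and it forces $\sum_{i\ge1}|w_i|\le1$. We make no claim about unconstrained least squares weights.

## 5 Conclusions

Isolation and a small cover size do not protect a fuser that is trained on the same sample as its estimators. With a split sample, they yield the guarantee asserted in [12] for arbitrary classes and both kinds of cover. Without splitting, that guarantee holds for affine fusers with range in $[0,1]$, and for networks within the limits of Proposition 3.1. We have not tried to optimize those limits.

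## Appendix

The last step of the following proof is the exponential method of [6].

**Lemma A.1** *Let $\mathcal H$ be a fixed class of $[-1,1]$-valued functions with $\rho$-covers of size $M$. Let $X_1,\dots,X_m$ be independent with distribution $P_X$. Suppose that $\hat h$ is chosen from the convex hull of $\mathcal H$, as a function of these points, so that $\sum_j\hat h(X_j)\le0$. Then, for $t>2\rho$,*
$$P\Bigl[\int\hat h\,dP_X>t\Bigr]\le Me^{-m(t-2\rho)^2/8}.$$

**Proof:** Put $Z=\int\hat h\,dP_X$. Take an independent copy $X_1',\dots,X_m'$ of the sample, and let $D_j(h)=h(X_j')-h(X_j)$. By the hypothesis on $\hat h$ and the linearity of $D_j$,
$$mZ\le E\Bigl[\sum_jD_j(\hat h)\Bigm|X_1,\dots,X_m\Bigr]\le E\Bigl[\sup_{h\in\mathcal H}\sum_jD_j(h)\Bigm|X_1,\dots,X_m\Bigr].$$
Exchanging $X_j$ with $X_j'$ preserves the joint distribution and changes the sign of $D_j$. So, for independent uniform signs $\xi_j$ and $\lambda>0$, Jensen's inequality gives
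$$Ee^{\lambda mZ}\le E\sup_{h\in\mathcal H}\exp\Bigl(\lambda\sum_j\xi_jD_j(h)\Bigr).$$

Condition on the $2m$ points, and take a $\rho$-cover $\mathcal H_0$ of size at most $M$ for their empirical distribution. Replacing $h$ by its nearest center changes the sum by at most $2m\rho$. Bounding the maximum over centers by their sum, and using $|D_j|\le2$, the expectation over the signs is at most
$$e^{2\lambda m\rho}\sum_{h\in\mathcal H_0}\prod_j\cosh\bigl(\lambda D_j(h)\bigr)\le Me^{2\lambda m\rho+2\lambda^2m}.$$
Markov's inequality with $\lambda=(t-2\rho)/4$ completes the proof. $\square$

Inequality (2.4) is the case $\mathcal H=\{(g-f)^2-(g_0-f)^2:g\in\mathcal G\}$ with $\rho=2r$, since $|(g-f)^2-(g'-f)^2|\le2|g-g'|$.
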